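# Sharp variation conditions in an iterative method for triple hierarchical variational inequalities and common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the mappings may vary in the explicit scheme of Sahu, Kang, Sagar and Kumar for triple hierarchical variational inequalities over the common fixed points of a sequence of nearly nonexpansive mappings. Suppose that the fixed point step satisfies a uniform Hölder error bound with exponent $\theta\ge1$ near the solution. Suppose also that the parameters vary slowly, with $\alpha_n\to0$, $\lambda_n=o(\alpha_n^\theta)$ and $\sum\alpha_n\lambda_n=\infty$. We prove strong convergence when the additive constants of the mappings are $o(\alpha_n\lambda_n)$ and consecutive mappings and step sizes differ by $o(\alpha_n^{\theta+1})$ for $\theta<2$, by $o(\alpha_n^3/\sqrt{\log(1/\alpha_n)})$ for $\theta=2$, and by $o(\alpha_n^{2\theta-1})$ for $\theta>2$. Examples show that $o$ cannot be replaced by $O$ in any of these four conditions. The mappings need not converge, and nothing is assumed about the iterates.

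**MSC:** 47J20; 47J25; 47H09

**Keywords:** triple hierarchical variational inequality; sequence of nearly nonexpansive mappings; Hölder error bound; nonlinear ergodic estimate

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $G:C\to H$ and a closed convex set $D\subset C$, the variational inequality of Stampacchia [1] asks for a point of
$$\mathrm{VI}(D,G)=\{x\in D:\langle Gx,y-x\rangle\ge0\text{ for all }y\in D\}.$$
The problem is called hierarchical when $D$ is a fixed point set [2], and triple hierarchical when $D$ is the solution set of a hierarchical problem [3]. Yao *et al.* [4] and Ceng *et al.* [5] solved triple hierarchical problems by regularizing twice, under a Hölder error bound for one nonexpansive mapping.

Mappings $T_n:C\to C$ form a *sequence of nearly nonexpansive mappings* with respect to a nonnegative null sequence $\{a_n\}$ [6] if
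$$\|T_nx-T_ny\|\le\|x-y\|+a_n\qquad(x,y\in C,\ n\in\mathbb N).$$
Their variation on a bounded set $B$ is measured by $\mathcal D_B(T_n,T_m)=\sup_{x\in B}\|T_nx-T_mx\|$. Sahu *et al.* [7] extended the results of [4, 5] to such sequences. We work with their problem in the following setting.

**(H)** $F:C\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone, $g:C\to H$ is a $\rho$-contraction, $S:C\to H$ is nonexpansive, and $A:C\to H$ is $\beta$-inverse strongly monotone. The sequence $\{T_n\}$ is as above, and $0<\gamma\le\mu\eta$. The set $D=\bigcap_n\operatorname{Fix}(T_n)\cap\mathrm{VI}(C,A)$ is closed and convex, and $\Omega=\mathrm{VI}(D,\mu F-\gamma S)$ is nonempty.

The problem is to find the unique $x^*\in\Omega$ such that
$$\langle(\mu F-\gamma g)x^*,x-x^*\rangle\ge0\qquad(x\in\Omega).\tag{1.1}$$
For $\alpha_n,\lambda_n\in(0,1)$, $t_n\in(0,2\beta]$ and $Q_n=P_C(I-t_nA)$, the scheme of [7] starts from $x_1\in C$ and sets
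$$x_{n+1}=P_C\big[\lambda_n\gamma\big(\alpha_ng(x_n)+(1-\alpha_n)Sx_n\big)+(I-\lambda_n\mu F)T_nQ_nx_n\big].\tag{1.2}$$
In [7, Theorem 3.1], $S$ maps into $C$, $\mu<2\eta/k^2$, $\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu k^2)}$, and $t_n$ stays in a compact subset of $(0,2\beta)$. Convergence to $x^*$ is obtained under the following conditions, where $B$ ranges over the bounded subsets of $C$:

- **(S1)** $\sum_n\mathcal D_B(T_n,T_{n+1})<\infty$ and $\operatorname{Fix}(\lim T_n)=\bigcap_n\operatorname{Fix}(T_n)$;
- **(S2)** $\bar k\,d(x,D)^\theta\le\|x-T_nx\|$ for all $x\in C$ and all $n$, with $\bar k,\theta>0$;
- **(S3)** $\alpha_n\to0$, $\sum\alpha_n\lambda_n=\infty$ and $\lambda_n=o(\alpha_n^\theta)$;
- **(S4)** $a_n$, $\mathcal D_B(T_{n-1},T_n)$, $|t_n-t_{n-1}|$, $|\alpha_n\lambda_n-\alpha_{n-1}\lambda_{n-1}|$ and $|\lambda_n/\lambda_{n-1}-1|$ are all $o(\alpha_n\lambda_n^2)$;
- **(S5)** $\{x_n\}$ is bounded and $\|x_n-Q_nx_n\|=o(\lambda_n)$.

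Condition (S1), which goes back to Aoyama *et al.* [8], forces the mappings to converge. Conditions (S3) and (S4) force their variation to be $o(\alpha_n^{2\theta+1})$. Condition (S5) concerns the unknown iterates.

More recently, Shafiei *et al.* [9] obtained rates for a related three-level scheme in finite dimensions, and gap estimates for two-level monotone problems were proved in [10–12]. These works treat a fixed lower-level operator. In two-level problems, variation conditions can be avoided for strongly nonexpansive sequences [13], but that property is not available under (H).

In this paper we show that the critical size of the variation in (1.2) is $\Delta_\theta(\alpha_n)$, where, for $0<r<1$,
$$\Delta_\theta(r)=\begin{cases}r^{\theta+1},&1\le\theta<2,\\ r^3/\sqrt{\log(e/r)},&\theta=2,\\ r^{2\theta-1},&\theta>2.\end{cases}\tag{1.3}$$
This threshold does not involve $\lambda_n$.

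Theorem 3.1 proves convergence below the threshold for slowly varying parameters satisfying (S3), with $a_n=o(\alpha_n\lambda_n)$. It needs an error bound for $T_nQ_n$ on one ball about $x^*$, and it needs neither (S1) nor (S5). Under (S2) and $\sup t_n<2\beta$, it applies with exponent $2\theta-1$. A variant, Theorem 3.2, contains [7, Theorem 3.1] for every $\theta\ge1$. The case $\theta<1$, which we do not treat, occurs in [7] only when $D=C$. Section 5 shows that the conditions on the variation and on $a_n$ are sharp for the scheme (1.2), including the logarithm in (1.3).

The proof in [7] estimates $\|x_{n+1}-x_n\|$. We instead allow the iterates to oscillate and show that suitable averages of them lie close to $D$. Averaging squared distances is the device behind Baillon's ergodic theorem [14], and removing an oscillating term by partial summation is familiar from adiabatic theory [15]. The new ingredient is the multiscale estimate in Proposition 2.1.

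## 2 Preliminaries

We write $P_C$ for the metric projection onto $C$ and $d(x,D)$ for the distance from $x$ to $D$. A mapping $G$ is *$\eta$-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$, and *$\beta$-inverse strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\beta\|Gx-Gy\|^2$, where $\eta,\beta>0$. We shall use
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{2.1}$$
The function $\Delta_\theta$ is increasing and satisfies $\Delta_\theta(r)\ge r^{2\theta}$. For fixed $\epsilon\in(0,1)$, the ratio $\Delta_\theta(r)/\Delta_\theta(\epsilon r)$ is bounded.

Under (H), put $\varkappa=\gamma(1-\rho)$ and
$$G_s=\mu F-\gamma\big(sg+(1-s)S\big)=(1-s)G_0+sG_1\qquad(0\le s\le1).$$
These mappings are Lipschitzian, $G_0$ is monotone, and $G_1$ is $\varkappa$-strongly monotone. Hence $\Omega$ is closed and convex, and $x^*$ is well defined. For $s>0$, the set $\mathrm{VI}(D,G_s)$ consists of one point $p_s$.

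**Lemma 2.1** (see [16, Chapter 26]). *The mapping $Q_n$ is nonexpansive, $\operatorname{Fix}(Q_n)=\mathrm{VI}(C,A)$, and*
$$\|Q_nx-p\|^2\le\|x-p\|^2-\Big(1-\frac{t_n}{2\beta}\Big)\|x-Q_nx\|^2\qquad(x\in C,\ p\in\mathrm{VI}(C,A)).$$

**Lemma 2.2** (cf. [17]). *Under* (H), *$p_s\to x^*$ as $s\to0$.*

*Proof.* We have $\langle G_sp_s,p_s-x^*\rangle\le0$ and $\langle G_0p_s,p_s-x^*\rangle\ge\langle G_0x^*,p_s-x^*\rangle\ge0$. Thus $\langle G_1p_s,p_s-x^*\rangle\le0$, and so
$$\varkappa\|p_s-x^*\|^2\le\langle G_1x^*,x^*-p_s\rangle.$$
In particular $\{p_s\}$ is bounded. Since $\langle G_sy,y-p_s\rangle\ge0$ for $y\in D$, Minty's lemma shows that every weak cluster point as $s\to0$ lies in $\Omega$. By (1.1), the right side of the display has nonpositive upper limit. □

**Lemma 2.3** (cf. [18]). *Let $V_n\ge0$, $\epsilon\ge0$, $\gamma_n\in[0,1]$ and $\sum\gamma_n=\infty$. Suppose that, for large $n$,*
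$$V_{n+1}\le(1-\gamma_n)V_n+\epsilon\gamma_n+f_n,\qquad\text{where}\quad\limsup_{m\to\infty}\,\sup_{n\ge m}\sum_{i=m}^nf_i\le0.$$
*Then $\limsup V_n\le\epsilon$.*

*Proof.* With $\pi_i=\prod_{l=i+1}^n(1-\gamma_l)$, iteration gives $V_{n+1}\le\pi_{m-1}V_m+\epsilon+\sum_{i=m}^n\pi_if_i$. The weights $\pi_i$ increase to $\pi_n=1$. Hence the last sum is a convex combination of the sums $\sum_{i=j}^nf_i$ with $m\le j\le n$. Let $n\to\infty$ and then $m\to\infty$. □

The next auxiliary fact combines two known devices: invariant sets of roughly contractive mappings (cf. [19]) and repeated regularization (cf. [20]).

**Lemma 2.4.** *Let $Z$ be a nonempty convex set of diameter at most $R$, and let $a,\sigma\in(0,1)$. If $W:Z\to Z$ satisfies $\|Wz-Wz'\|\le\|z-z'\|+a$, then $\|z-Wz\|\le Ma^\sigma$ for some $z\in Z$, where $M$ depends only on $R$ and $\sigma$.*

*Proof.* We show by induction on $m$, for all $R$ at once, that some $z$ satisfies $\|z-Wz\|\le2^{-m}R+3ma$. The choice $m=\lceil\log_2(1/a)\rceil$ then gives the lemma.

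The claim is clear if $m=0$ or $R\le3a$. Otherwise fix $z_0\in Z$ and put $t=3a/R$ and $W'=(1-t)W+tz_0$. Then $\|W'z-Wz\|\le3a$. The convex sets $Z_0=Z$, $Z_{i+1}=\operatorname{co}W'(Z_i)$ decrease and are invariant under $W'$. Moreover $\operatorname{diam}Z_{i+1}\le(1-t)\operatorname{diam}Z_i+a$. Since $a/t=R/3$, some $Z_i$ has diameter at most $R/2$. Apply the case $m-1$ to $W'$ on this set. □

We now show that an orbit of slowly varying mappings is the sum of a sequence close on average to the fixed point set and a telescoping term.

**Proposition 2.1.** *Let $\theta\ge1$, $\bar k>0$, $R\ge1$ and $\nu=\max\{\theta-1,\frac14\}$. There are $c\in(0,1)$ and $M>0$, depending only on $\theta,\bar k,R$, with the following property.*

*Let $E\subset B$ be nonempty closed convex subsets of $H$ with $\operatorname{diam}B\le R$, and write $d=d(\cdot,E)$. Let $0<r<1$, put*
$$a=cr^{\theta+1},\qquad\zeta=cr^\theta,\qquad\delta=c\Delta_\theta(r),$$
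*and let $L\ge1/a$ be an integer. Suppose that $W_0,\dots,W_{L-1}:B\to B$ and $x_0,\dots,x_L\in B$ satisfy, for all $z,z'\in B$, $p\in E$ and $0\le n,m<L$:*

(a) $\|W_nz-W_nz'\|\le\|z-z'\|+a$;

(b) $\|W_np-p\|\le\zeta$ *and* $\bar k\,d(z)^\theta\le\|z-W_nz\|+\zeta$;

(c) $\|W_nz-W_mz\|\le\delta|n-m|+a$;

(d) $\|x_{n+1}-W_nz\|^2\le\|x_n-z\|^2+\zeta d(z)+a$.

*Then there are $u_1,\dots,u_L\in B$ and $X_1,\dots,X_{L+1}\in H$ such that*
$$x_n=u_n+X_n-X_{n+1}\quad(1\le n\le L),\qquad\sum_{n=1}^Ld(u_n)\le2Lr,\qquad\|X_n\|\le Mr^{-\nu}.$$

*Proof.* The constants $M,M_0,M_1$ depend only on $\theta,\bar k,R$, and not on $c$. The value of $M$ may change from line to line.

*Step 1. Reduction to periodic sequences.* Put $W_n=W_{2L-1-n}$ for $L\le n<2L$, and $x_{n+1}=W_nx_n$ for $L\le n\le2L-2$. Extend both sequences to $\mathbb Z$ with period $2L$. Then (a)–(c) hold for all indices, and
$$\|x_{n+1}-W_nz\|^2\le\|x_n-z\|^2+\zeta d(z)+e_n,\tag{2.2}$$
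where $e_n=R^2$ if $n\equiv-1\pmod{2L}$ and $e_n=2Ra$ otherwise.

Let $\mathbb E$ denote the mean over a period. For a periodic sequence $v$, put $\|v\|_2=(\mathbb E\|v_n\|^2)^{1/2}$ and $(\nabla v)_n=v_{n+1}-v_n$. Since $L\ge1/a$, we have $\mathbb Ee\le3R^2a$.

*Step 2. Averages are approximate orbits.* Let $(h_0,\dots,h_N)$ be a probability vector, and define
$$u_n=\sum_mh_mx_{n+m},\qquad\Sigma_n=\sum_mh_m\|x_{n+m}-u_n\|^2,\qquad\Gamma_n=\sum_{l=1}^N\Big\|\sum_{m\ge l}h_m(x_{n+m}-u_n)\Big\|.$$
Fix $z\in B$, and put $w_n=W_nz$ and $\bar w_n=\sum_mh_mw_{n+m}$. Expanding about the means gives
$$\sum_mh_m\|x_{n+m}-z\|^2=\|u_n-z\|^2+\Sigma_n$$
and
$$\sum_mh_m\|x_{n+m+1}-w_{n+m}\|^2\ge\|u_{n+1}-\bar w_n\|^2+\Sigma_{n+1}-2\sum_mh_m\langle x_{n+m+1}-u_{n+1},w_{n+m}\rangle.$$
To bound the last sum, let $w'_n$ be the arithmetic mean of $w_n,\dots,w_{n+\lceil a/\delta\rceil-1}$. By (c), $\|w'_n-w_n\|\le2a$ and $\|w'_{n+1}-w'_n\|\le2\delta$. Replace $w$ by $w'$ and sum by parts, using $\sum_mh_m(x_{n+m+1}-u_{n+1})=0$. This shows that the sum is at most $2Ra+2\delta\Gamma_{n+1}$.

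Averaging (2.2) and using $d(z)\le d(u_n)+\|u_n-z\|$, we obtain
$$\|u_{n+1}-\bar w_n\|^2\le\|u_n-z\|^2+\zeta\|u_n-z\|+\varepsilon_n,$$
where
$$\varepsilon_n=\sum_mh_me_{n+m}+4Ra+4\delta\Gamma_{n+1}+\zeta d(u_n)+\Sigma_n-\Sigma_{n+1}.$$
This number does not depend on $z$, and the choice $z=u_n$ shows that $\varepsilon_n\ge0$. Put $b=\zeta+a+N\delta$. Since $\|\bar w_n-w_n\|\le N\delta+a$, we have
$$\|u_{n+1}-W_nz\|\le(\|u_n-z\|^2+\varepsilon_n)^{1/2}+b\qquad(z\in B).\tag{2.3}$$
By periodicity,
$$\mathbb E\varepsilon\le7R^2a+4\delta\,\mathbb E\Gamma+\zeta\,\mathbb Ed(u).\tag{2.4}$$

*Step 3. Two consequences of (2.3).* First take $z=p=P_Eu_n$. By (b) and induction on $l$,
$$\|u_{n+l}-p\|\le\Big(d(u_n)^2+\sum_{i=0}^{l-1}\varepsilon_{n+i}\Big)^{1/2}+2lb.$$
Consequently,
$$\|u_{\cdot+l}-u\|_2\le2\|d(u)\|_2+(l\,\mathbb E\varepsilon)^{1/2}+2lb.\tag{2.5}$$

Next suppose that $s=d(u_n)/2>0$, and let $Z=\{z\in B:\|z-u_n\|\le s\}$. For $z\in Z$, (2.3) gives
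$$\|W_nz-u_n\|\le s+\frac{\varepsilon_n}{2s}+b+\|(\nabla u)_n\|.$$
The composition of $W_n$ with the radial projection onto the ball of centre $u_n$ and radius $s$ maps $Z$ into itself. Apply Lemma 2.4 to this composition with $\sigma=\theta/(\theta+1)$, noting that $a^\sigma\le\sqrt c\,r^\theta$. Since $d\ge s$ on $Z$, condition (b) at the resulting point yields
$$\bar ks^\theta\le\frac{\varepsilon_n}{2s}+\|(\nabla u)_n\|+2b+M\sqrt c\,r^\theta.$$
Either the first term on the right, or the sum of the others, is at least $\bar ks^\theta/2$. Solve for $s$ in each case and apply the inequalities of Minkowski and Jensen. For some $M_0\ge1$ independent of $h$, we get
$$\|d(u)\|_2\le M_0\Big[(\mathbb E\varepsilon)^{1/(\theta+1)}+\|\nabla u\|_2^{1/\theta}+(b+\sqrt c\,r^\theta)^{1/\theta}\Big].\tag{2.6}$$

*Step 4. Iterated means and an estimate for $\Gamma$.* Put
$$K=8(4M_0)^\theta,\qquad s_j=2^{-j}R,\qquad l_j=\lceil K2^{j\nu}\rceil,\qquad N_j=l_1+\dots+l_j,\qquad N_0=0.$$
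Let $J$ be the least index with $s_J\le r$, so that $r<2s_j$ for $j\le J$. Define $u^0=x$ and
$$u^j_n=\frac1{l_j}\sum_{m=0}^{l_j-1}u^{j-1}_{n+m}\qquad(j\ge1).$$
Then $u^j$ is an average as in Step 2, with weights $h^j$ on $\{0,\dots,N_j\}$. Denote the associated quantities by $\Gamma^j,\varepsilon^j,b_j$. We have $N_j\le M2^{j\nu}\le Ml_j$. Since $\Delta_\theta(r)\le r^{\theta+\nu}$,
$$N_j\le Mr^{-\nu},\qquad b_j\le Mcr^\theta\qquad(j\le J).\tag{2.7}$$
We claim that, for $1\le j\le J$,
$$\|\nabla u^i\|_2\le s_i^\theta\ \text{ for all }0\le i\le j\quad\Longrightarrow\quad\Delta_\theta(r)\,\mathbb E\Gamma^j\le Mr^{\theta+1}.\tag{2.8}$$

In the complexification of $H$, write $x_n=\sum_\xi\hat x(\xi)e^{\mathrm in\xi}$, where $\xi\in(\pi/L)\mathbb Z\cap(-\pi,\pi]$. Put $\hat h^i(\xi)=\sum_mh^i_me^{\mathrm im\xi}$. If $N_i|\xi|\le1$, then $|\hat h^i(\xi)|\ge\cos1>\frac12$. Also $|e^{\mathrm i\xi}-1|\ge2|\xi|/\pi$. Parseval's identity therefore gives
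$$\sum_{N_i|\xi|\le1}\xi^2\|\hat x(\xi)\|^2\le\pi^2s_i^{2\theta}\qquad(0\le i\le j).\tag{2.9}$$
The $l$th vector in the definition of $\Gamma^j$ is obtained from $x$ by the multiplier
$$\chi_l(\xi)=\sum_{m\ge l}h^j_m\big(e^{\mathrm im\xi}-\hat h^j(\xi)\big).$$
Clearly $|\chi_l(\xi)|\le N_j|\xi|$. Further, $h^j$ is a convex combination of uniform distributions on intervals of length $l_j$, and the sum of $e^{\mathrm im\xi}$ over any interval has modulus at most $\pi/|\xi|$. Hence $|\chi_l(\xi)|\le2\pi/(l_j|\xi|)$. These two bounds and Parseval's identity give
$$(\mathbb E\Gamma^j)^2\le M\sum_{\xi\ne0}\min\{N_j^4,\xi^{-4}\}\,\xi^2\|\hat x(\xi)\|^2.$$
Group the frequencies by the largest $i\le j$ with $N_i|\xi|\le1$. In the $i$th group the minimum is at most $N_{i+1}^4$. By (2.9),
$$(\mathbb E\Gamma^j)^2\le M\sum_{i=0}^J2^{i(4\nu-2\theta)}.$$
The right side is bounded if $\theta<2$. It is at most $M\log(e/r)$ if $\theta=2$, and at most $Mr^{4-2\theta}$ if $\theta>2$. This proves (2.8).

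*Step 5. Induction over the scales.* We show that, for a suitable $M_1$ and sufficiently small $c$,
$$\|\nabla u^j\|_2\le s_j^\theta,\qquad\mathbb E\varepsilon^j\le M_1cs_j^{\theta+1},\qquad\|d(u^j)\|_2\le s_j\qquad(0\le j\le J).\tag{2.10}$$
For $j=0$ this holds with any $M_1\ge8R^2$, because $\Gamma^0=0$.

Assume (2.10) up to $j-1$. We have $(\nabla u^j)_n=(u^{j-1}_{n+l_j}-u^{j-1}_n)/l_j$ and $l_j\ge Ks_j^{1-\theta}$. Thus (2.5) and (2.7) give, for small $c$,
$$\|\nabla u^j\|_2\le\Big(\frac4K+(2^{\theta+1}M_1c)^{1/2}+Mc\Big)s_j^\theta\le\Big(\frac{s_j}{4M_0}\Big)^\theta.$$
In particular (2.8) applies. Convexity of $d$ gives $\mathbb Ed(u^j)\le\mathbb Ed(u^{j-1})\le2s_j$. Hence, by (2.4),
$$\mathbb E\varepsilon^j\le Mcr^{\theta+1}+2cr^\theta s_j.$$
Here $M$ does not depend on $M_1$. We can therefore fix $M_1$, before choosing $c$, so that the second inequality of (2.10) follows. Finally, (2.6) gives
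$$\|d(u^j)\|_2\le\Big(M_0(M_1c)^{1/(\theta+1)}+\tfrac14+Mc^{1/(2\theta)}\Big)s_j\le s_j$$
for small $c$. None of the restrictions on $c$ depends on $j$ or $r$, so (2.10) is proved.

Now take $u=u^J$ and $X_n=\sum_mh^J_m\sum_{i=0}^{m-1}(x_{n+i}-x_0)$. Then $X_{n+1}-X_n=u_n-x_n$ and $\|X_n\|\le RN_J\le Mr^{-\nu}$. Also $\sum_{n=1}^Ld(u_n)\le2L\,\mathbb Ed(u)\le2Lr$. □

## 3 Main results

The principal case of the next theorem is $r_n=\alpha_n$. Other choices of $r_n$ accommodate less regular sequences $\{\alpha_n\}$.

**Theorem 3.1.** *Assume* (H). *Let $\theta\ge1$, $\bar k>0$, $R_0>0$ and $B=\{x\in C:\|x-x^*\|\le R_0\}$, and suppose that*
$$\bar k\,d(x,D)^\theta\le\|x-T_nQ_nx\|+a_n\qquad(x\in B,\ n\in\mathbb N).\tag{3.1}$$
*Suppose also that, for some numbers $r_n\in(0,\alpha_n]$:*

- **(C1)** $\alpha_n\to0$, $\sum\alpha_n\lambda_n=\infty$ *and* $\lambda_n=o(r_n^\theta)$;
- **(C2)** $|\alpha_{n+1}-\alpha_n|=o(\alpha_n\lambda_n)$ *and* $|r_{n+1}/r_n-1|+|\lambda_{n+1}/\lambda_n-1|=o(r_n^{\theta+1})$;
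- **(C3)** $a_n=o(r_n\lambda_n)$;
- **(C4)** $\mathcal D_B(T_n,T_{n+1})+|t_{n+1}-t_n|=o(\Delta_\theta(r_n))$.

*Then, for every $x_1\in C$, the sequence* (1.2) *converges strongly to $x^*$.*

*Proof.* Conditions (C1) and (C2) imply $\lambda_n=o(\alpha_n)$ and
$$\omega_n:=|\lambda_{n+1}-\lambda_n|+\lambda_n|\alpha_{n+1}-\alpha_n|=o(r_n^\theta\alpha_n\lambda_n)=o(\Delta_\theta(r_n)).\tag{3.2}$$

*Step 1. A truncated iteration.* Put $U_n=T_nQ_n$, $\gamma_n=\varkappa\alpha_n\lambda_n/2$ and
$$\Psi_n(x,y)=\lambda_n\gamma\big(\alpha_ng(x)+(1-\alpha_n)Sx\big)+y-\lambda_n\mu Fy.$$
The Lipschitz constant of $\Psi_n$ in $x$ is at most $\lambda_n\gamma-2\gamma_n$. Its Lipschitz constant in $y$ is at most
$$(1-2\lambda_n\mu\eta+\lambda_n^2\mu^2k^2)^{1/2}\le1-\lambda_n\mu\eta+\tfrac12\lambda_n^2\mu^2k^2.$$
Since $\gamma\le\mu\eta$ and $\lambda_n^2=o(\gamma_n)$, for large $n$ we have
$$\|\Psi_n(x,y)-\Psi_n(x',y')\|\le(1-\gamma_n)\max\{\|x-x'\|,\|y-y'\|\}.\tag{3.3}$$

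Let $\Pi$ be the projection onto the closed ball of centre $x^*$ and radius $R_0$. It maps $C$ into $B$. Define
$$W_nz=\Pi P_C\Psi_n(z,U_nz),\qquad z_1=x^*,\qquad z_{n+1}=W_nz_n.$$
For $z\in B$ we have $Q_nz\in B$ and $\|U_nz-x^*\|\le R_0+a_n$. Hence, uniformly on $B$,
$$\|\Psi_n(z,U_nz)-U_nz\|+\|W_nz-U_nz\|=O(\lambda_n).\tag{3.4}$$
Put $E=D\cap B$, $d=d(\cdot,E)$ and $R=\max\{1,2R_0\}$. Since $P_D$ maps $B$ into $B$, we have $d(z)=d(z,D)$ on $B$.

*Step 2. A recursion with an affine remainder.* For $p\in E$ we have $U_np=p$ and $\Psi_n(p,p)=p-\lambda_nG_{\alpha_n}p$. Moreover $\|z_{n+1}-p\|\le\|\Psi_n(z_n,U_nz_n)-p\|$. By (2.1), (3.3) and (3.4),
$$\|z_{n+1}-p\|^2\le(1-\gamma_n)\|z_n-p\|^2+2\lambda_n\langle G_{\alpha_n}p,p-z_{n+1}\rangle+O(a_n+\lambda_n^2).\tag{3.5}$$
By Lemma 2.2, we may fix $s>0$ so small that $p_s\in E$. Let $n$ be so large that $\kappa_n=\alpha_n/s<1$, and define
$$V_n=(1-\kappa_n)\|z_n-x^*\|^2+\kappa_n\|z_n-p_s\|^2,$$
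$$\ell_n(y)=(1-\kappa_n)\langle G_{\alpha_n}x^*,x^*-y\rangle+\kappa_n\langle G_{\alpha_n}p_s,p_s-y\rangle.$$
Combine (3.5) for $p=x^*$ and $p=p_s$. Since $|\kappa_{n+1}-\kappa_n|=o(\alpha_n\lambda_n)$, we get
$$V_{n+1}\le(1-\gamma_n)V_n+2\lambda_n\ell_n(z_{n+1})+o(\alpha_n\lambda_n).\tag{3.6}$$

Put $\widetilde G=G_1-G_0$. Then $G_{\alpha_n}=G_0+\alpha_n\widetilde G=G_s-(s-\alpha_n)\widetilde G$, and $\kappa_n(s-\alpha_n)=\alpha_n(1-\kappa_n)$. Since $x^*\in\mathrm{VI}(D,G_0)$ and $p_s\in\mathrm{VI}(D,G_s)$, for $y\in E$ we obtain
$$\ell_n(y)\le\alpha_n(1-\kappa_n)\big[\langle\widetilde Gx^*,x^*-y\rangle-\langle\widetilde Gp_s,p_s-y\rangle\big].$$
The mapping $\widetilde G$ is Lipschitzian, and the gradients of the affine functions $\ell_n$ are bounded independently of $n$ and $s$. Thus there is $M_2>0$, independent of $n$ and $s$, such that
$$\ell_n(y)\le M_2\big(\alpha_n\|p_s-x^*\|+d(y)\big)\qquad(y\in B).\tag{3.7}$$

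*Step 3. Application of Proposition 2.1.* Fix $\epsilon\in(0,1)$, and let $c$ be the constant of the proposition. For large $m$ put
$$r=\epsilon r_m,\qquad L=\lceil c^{-1}r^{-\theta-1}\rceil,\qquad I_m=\{m,\dots,m+L-1\}.$$
In this step and the next, asymptotic notation refers to $m\to\infty$ with $s$ and $\epsilon$ fixed.

By (C2), $r_{n+1}^{-\theta-1}-r_n^{-\theta-1}\to0$. Since $L=O(r_m^{-\theta-1})$, it follows that $r_n/r_m\to1$ uniformly for $n\in I_m$. Then (C2) also gives $\lambda_n/\lambda_m\to1$ uniformly for $n\in I_m$.

We check (a)–(d) for $\{W_n\}_{n\in I_m}$ and $z_m,\dots,z_{m+L}$. By (3.3),
$$\|W_nz-W_nz'\|\le\|z-z'\|+a_n.$$
As $a_n=o(r^{\theta+1})$, both (a) and (d) hold for large $m$. Condition (b) follows from (3.1), (3.4) and $\lambda_n=o(r^\theta)$. For $n<n'$ in $I_m$ and $z\in B$,
$$\|U_nz-U_{n'}z\|\le|t_n-t_{n'}|\,\|Az\|+a_n+\mathcal D_B(T_n,T_{n'}).$$
Therefore
$$\|W_nz-W_{n'}z\|\le a_n+O(1)\sum_{i=n}^{n'-1}\big(\mathcal D_B(T_i,T_{i+1})+|t_{i+1}-t_i|+\omega_i\big),$$
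and (c) follows from (C4) and (3.2).

Since $\nu<\theta$, the proposition gives, after relabelling, $u_n\in B$ and $X_n\in H$ with
$$z_{n+1}=u_n+X_n-X_{n+1}\quad(n\in I_m),\qquad\sum_{n\in I_m}d(u_n)\le2\epsilon Lr_m,\qquad\max_n\|X_n\|=o(r_m^{-\theta}).\tag{3.8}$$

*Step 4. $z_n\to x^*$.* Let $v_n$ be the gradient of $\lambda_n\ell_n$. Then $\|v_n\|=O(\lambda_n)$ and $\|v_{n+1}-v_n\|=O(\omega_n)$. For any interval $I'\subset I_m$, summation by parts together with (3.2) and (3.8) gives
$$\Big|\sum_{n\in I'}\langle v_n,X_n-X_{n+1}\rangle\Big|\le o(\lambda_mr_m^{-\theta})+o(1)\sum_{n\in I'}\alpha_n\lambda_n.$$
The number $Lr_m$ has exact order $r_m^{-\theta}$. Hence (3.7) and (3.8) yield, uniformly in $I'$,
$$\sum_{n\in I'}\lambda_n\ell_n(z_{n+1})\le\big(M_2\|p_s-x^*\|+o(1)\big)\sum_{n\in I'}\alpha_n\lambda_n+\big(2M_2\epsilon+o(1)\big)Lr_m\lambda_m.\tag{3.9}$$
By (C1) and $r_n\le\alpha_n$,
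$$Lr_m\lambda_m\to0,\qquad Lr_m\lambda_m\le(1+o(1))\sum_{n\in I_m}\alpha_n\lambda_n.\tag{3.10}$$

Let $f_n$ be the sum of the last two terms of (3.6), minus $2M_2(\|p_s-x^*\|+3\epsilon)\alpha_n\lambda_n$. By (3.9) and (3.10), the sum of $f_n$ over $I_m$ is nonpositive for large $m$, and its sum over any subinterval of $I_m$ is at most $o(1)$.

Partition a tail of $\mathbb N$ into consecutive blocks of the form $I_m$. Every finite interval in this tail consists of whole blocks and at most two partial blocks. So Lemma 2.3 applies and gives
$$\limsup\|z_n-x^*\|^2=\limsup V_n\le\frac{4M_2}{\varkappa}\big(\|p_s-x^*\|+3\epsilon\big).$$
Letting $\epsilon\to0$ and $s\to0$, we obtain $z_n\to x^*$.

*Step 5. $x_n\to x^*$.* For large $n$ we have $\|z_{n+1}-x^*\|<R_0$, and hence $z_{n+1}=P_C\Psi_n(z_n,U_nz_n)$. Since $x_{n+1}=P_C\Psi_n(x_n,U_nx_n)$, (3.3) gives
$$\|x_{n+1}-z_{n+1}\|\le(1-\gamma_n)\|x_n-z_n\|+a_n.$$
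As $a_n=o(\gamma_n)$, Lemma 2.3 shows that $\|x_n-z_n\|\to0$. □

If information of the type (S5) is available, the error bound may be imposed on $T_n$ instead, with the same exponent.

**Theorem 3.2.** *Assume the hypotheses of Theorem 3.1, with $T_n$ in place of $T_nQ_n$ in* (3.1). *If the sequence* (1.2) *lies in $B$ and $\|x_n-Q_nx_n\|=o(r_n^\theta)$, then it converges strongly to $x^*$.*

*Proof.* Take $z_n=x_n$ in the preceding proof. Step 2 is unchanged. In Step 3 use the mappings $W_nz=\Pi P_C\Psi_n(z,T_nz)$, for which (a)–(c) follow as before.

To check (d), let $z\in B$ and $p=P_Dz$. Since $\|Q_nx_n-p\|\le\|x_n-p\|$,
$$\|Q_nx_n-z\|^2-\|x_n-z\|^2\le2\langle x_n-Q_nx_n,z-p\rangle\le2\|x_n-Q_nx_n\|\,d(z).$$
By (3.3), $\|x_{n+1}-W_nz\|\le\max\{\|x_n-z\|,\|Q_nx_n-z\|\}+a_n$. Thus
$$\|x_{n+1}-W_nz\|^2\le\|x_n-z\|^2+o(r_n^\theta)\,d(z)+O(a_n),$$
which gives (d). Step 4 now proves the assertion. □

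**Corollary 3.1** (Sahu *et al.* [7, Theorem 3.1], for $\theta\ge1$). *Under* (H) *and* (S2)–(S5) *with $\theta\ge1$, the sequence* (1.2) *converges strongly to $x^*$.*

*Proof.* By (S4), $|\lambda_{n+1}/\lambda_n-1|=o(\lambda_n^2)$ and $|\alpha_{n+1}-\alpha_n|=o(\alpha_n\lambda_n)$. Since $\lambda_n\to0$, the first relation forces $\sum\lambda_n^2=\infty$.

The numbers $m_n=\inf_{i\ge n}\alpha_i\lambda_i^{-1/\theta}$ increase to infinity by (S3). Hence so do the numbers defined by $K_1=m_1$ and $K_{n+1}=\min\{(1+\lambda_n^2)K_n,m_{n+1}\}$. Put $r_n=K_n\lambda_n^{1/\theta}$. Then
$$r_n\le\alpha_n,\qquad\lambda_n=o(r_n^\theta),\qquad|r_{n+1}/r_n-1|=O(\lambda_n^2).$$
Since $\lambda_n^2=o(r_n^{2\theta})$ and $\lambda_n^2=o(r_n\lambda_n)$, conditions (C1)–(C4) follow from (S3) and (S4). Apply Theorem 3.2 with a ball containing $\{x_n\}$. □

**Remark 3.1.** The hypotheses of [7] imply (H), because $\tau\le\mu\eta$ and $T=\lim T_n$ is nonexpansive. They also give $\bar k\,d(x,D)^\theta\le\|x-Tx\|\le2d(x,D)$ on the convex set $C$. Thus $\theta<1$ is possible there only if $D=C$.

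The next corollary removes (S1) and (S5) under an assumption weaker than (S2). The price is a change of exponent, except when the error bound is linear.

**Corollary 3.2.** *Assume* (H) *and $\sup t_n<2\beta$. With $B$ as in Theorem 3.1, suppose that, for some $\vartheta\ge1$ and $\bar k>0$,*
$$\bar k\,d(x,D)^\vartheta\le\|x-T_nx\|+\|x-Q_nx\|\qquad(x\in B,\ n\in\mathbb N).$$
*If* (C1)–(C4) *hold with $\theta=2\vartheta-1$, then* (1.2) *converges strongly to $x^*$ for every $x_1\in C$.*

*Proof.* Let $x\in B$, $p=P_Dx$, $d=\|x-p\|$ and $\varrho=\|x-T_nQ_nx\|+a_n$. Then $d-\varrho\le\|Q_nx-p\|\le d$. Lemma 2.1 gives $c_0\|x-Q_nx\|^2\le2d\varrho$, where $c_0=1-\sup t_n/(2\beta)$. Also $\|x-T_nx\|\le\varrho+\|x-Q_nx\|$. Hence
$$\bar kd^\vartheta\le\varrho+2(2d\varrho/c_0)^{1/2},$$
so that $\varrho\ge\min\{\bar kd^\vartheta/2,\ c_0\bar k^2d^{2\vartheta-1}/32\}$. Since $d\le R_0$, (3.1) holds with $\theta=2\vartheta-1$ and a new constant. □

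**Corollary 3.3.** *Assume* (H) *and* (3.1) *with $\theta\ge1$. Let $\alpha_n=\frac12n^{-p}$ and $\lambda_n=\frac12n^{-q}$, where $0<\theta p<q\le1-p$. If*
$$a_n=o(n^{-p-q}),\qquad\mathcal D_B(T_n,T_{n+1})+|t_{n+1}-t_n|=O(n^{-v}),\qquad v>p\max\{\theta+1,2\theta-1\},$$
*then* (1.2) *converges strongly to $x^*$ for every $x_1\in C$.*

*Proof.* Take $r_n=\alpha_n$. The relative increments of $\alpha_n$ and $\lambda_n$ are $O(1/n)$, while $q<1$ and $p(\theta+1)<1$. This gives (C2), and the other conditions are immediate. □

For these parameters, (S1) and (S4) require $p+2q<1$, $a_n=o(n^{-p-2q})$ and summable variation. Corollary 3.3 admits any $v>0$ once $p$ is small enough.

## 4 Applications

In [7, Theorem 4.1], a finite family of nonexpansive mappings is handled through one fixed convex combination. Theorem 3.1 allows the weights to keep changing.

**Theorem 4.1.** *Let $S_1,\dots,S_N:C\to C$ be nonexpansive mappings with a common fixed point. Let $T_n=\sum_iw_{i,n}S_i$, where $w_{i,n}\ge w>0$ and $\sum_iw_{i,n}=1$. Assume* (H) *with $A=0$ and $a_n=0$. With $B$ as in Theorem 3.1, suppose that*
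$$\bar k\,d(x,D)^\vartheta\le\max_i\|x-S_ix\|\qquad(x\in B)$$
*for some $\vartheta\ge1$ and $\bar k>0$. Put $\theta=2\vartheta-1$. If* (C1) *and* (C2) *hold with $r_n=\alpha_n$ and*
$$\sum_i|w_{i,n+1}-w_{i,n}|=o(\Delta_\theta(\alpha_n)),$$
*then $D=\bigcap_i\operatorname{Fix}(S_i)$ and* (1.2) *converges strongly to $x^*$.*

*Proof.* For a common fixed point $p$, nonexpansiveness gives $\langle x-S_ix,x-p\rangle\ge\frac12\|x-S_ix\|^2$. Hence
$$\|x-T_nx\|\,\|x-p\|\ge\frac w2\max_i\|x-S_ix\|^2.$$
This identifies $D$, and with $p=P_Dx$ it gives (3.1). Since $Q_n=I$ on $C$, we may take $t_n$ constant. Finally, $\mathcal D_B(T_n,T_{n+1})\le R_0\sum_i|w_{i,n+1}-w_{i,n}|$, which gives (C4). □

For instance, take $N=2$, $\vartheta=1$ and the parameters of Corollary 3.3. The nonconvergent weights $w_{1,n}=\frac12+\frac14\sin(n^{1-v})$ are then admissible whenever $2p<v<1$.

## 5 Examples

We show that (C3) and (C4) are sharp. Throughout this section, $\theta\ge1$ is arbitrary and the parameters satisfy (C1) and (C2) with $r_n=\alpha_n$. We take $F=I$, $\mu=\gamma=1$, $g=0$, $A=0$, $t_n$ constant and $B=C$. The scheme becomes
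$$x_{n+1}=P_C\big[\lambda_n(1-\alpha_n)Sx_n+(1-\lambda_n)T_nx_n\big].\tag{5.1}$$

**Example 5.1.** *Theorem 3.1 fails if* (C3) *is replaced by $a_n=O(\alpha_n\lambda_n)$.*

Let $C=[-1,1]\times[0,1]$, $S(y,s)=(y,1)$ and $a_n=\alpha_n\lambda_n$. Put $T_n(y,0)=(y,0)$, and $T_n(y,s)=(\min\{y+a_n,1\},0)$ for $s>0$. This sequence is nearly nonexpansive with respect to $\{a_n\}$. We have $D=\Omega=[-1,1]\times\{0\}$ and $x^*=0$. Condition (3.1) holds with $\bar k=1$, and (C4) follows from (3.2).

Write $x_n=(y_n,s_n)$. Then $s_n>0$ for $n\ge2$. If $x_n\to0$, then $y_{n+1}-y_n=\alpha_n\lambda_n(1-\lambda_n-y_n)$ for large $n$. This contradicts $\sum\alpha_n\lambda_n=\infty$.

**Example 5.2.** *Suppose in addition that $\alpha_n\le\frac12$ and $|\alpha_{n+1}-\alpha_n|=O(\alpha_n^{4\theta})$. This holds for the parameters of Corollary 3.3 when $p\le1/(4\theta)$. Then there are a closed ball $C$ in a separable Hilbert space and nonexpansive mappings $S,T_n:C\to C$ satisfying* (H), (S2) *and*
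$$\mathcal D_C(T_n,T_{n+1})=O(\Delta_\theta(\alpha_n)),$$
*such that* (5.1) *does not converge to $x^*$ for any starting point.*

Below, $\lesssim$ and $\asymp$ hide constants that depend only on $\theta$.

*Step 1. Construction.* Regard $H=\mathbb R^2\times\ell^2(\mathbb C)$ as a real Hilbert space, with points $(y,s,u)$ and $u=(u_j)_{j\ge0}$. Put
$$\sigma_j=2^{-j},\qquad\phi_j=\sigma_j^{\theta-1},\qquad\mathcal R(y,s,u)=\big(y,s,(e^{\mathrm i\phi_j}u_j)_j\big).$$
For $0<\alpha\le\frac12$, define a probability vector $(\pi_j)$ as follows. If $\theta<2$, let $\pi_0=1$. If $\theta\ge2$, let $\pi_j=\sigma_j^{3-2\theta}(\sigma_j-\alpha)_+/Z$, where the normalizing constant satisfies
$$Z\asymp\sum_{\sigma_j>\alpha}\sigma_j^{4-2\theta}\asymp\big(\alpha^{\theta+1}/\Delta_\theta(\alpha)\big)^2.$$
Put $\kappa_j=\kappa_j(\alpha)=\alpha^{\theta+1}\pi_j/\sigma_j$. Since $\pi_j=0$ unless $\sigma_j>\alpha$,
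$$\sum_j\sigma_j\kappa_j=\alpha^{\theta+1},\qquad\sum_j\kappa_j\le\alpha^\theta,\qquad\sum_j\kappa_j\sigma_j^{-\theta}\le1.\tag{5.2}$$
We also have
$$\Big(\sum_j\kappa_j^2\phi_j^2\Big)^{1/2}\lesssim\Delta_\theta(\alpha),\qquad\sum_j\sigma_j|\kappa_j(\alpha)-\kappa_j(\alpha')|\lesssim|\alpha-\alpha'|.\tag{5.3}$$
Both estimates are clear for $\theta<2$. For $\theta\ge2$, the first follows from $\kappa_j\phi_j\le\alpha^{\theta+1}\sigma_j^{2-\theta}/Z$. The second follows from the bound $\sum_j|d\pi_j/d\alpha|\le2Z^{-1}\sum_{\sigma_j>\alpha}\sigma_j^{3-2\theta}\lesssim1/\alpha$, which holds away from the points $\sigma_j$.

Consider the closed convex cone
$$\mathcal K_\alpha=\{(y,s,u):0\le s\le\alpha y,\ |u_j|\le\sigma_jy\text{ for all }j\}.$$
Let $\varphi_\alpha(y,s,u)=\max\{\alpha^\theta s,\sum_j\kappa_j|u_j|\}$ on $\mathcal K_\alpha$, and $\varphi_\alpha=+\infty$ elsewhere. Define
$$k_{\alpha,n}=\big(0,0,(\kappa_je^{\mathrm in\phi_j})_j\big),\qquad f_{\alpha,n}=\varphi_\alpha-\langle k_{\alpha,n},\cdot\rangle,\qquad T_n=\mathcal R\circ\operatorname{prox}_{f_{\alpha_n,n}}.$$
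Here $\operatorname{prox}_f(x)$ is the minimizer of $f+\frac12\|\cdot-x\|^2$.

The function $f_{\alpha,n}$ is convex, lower semicontinuous and nonnegative, and it vanishes at $(y,0,0)$ for $y\ge0$. Hence $T_n$ is nonexpansive on $H$ and fixes these points. In particular, it maps $C=\{x:\|x\|\le2\}$ into itself. Finally, put $w=(0,1,0)$ and $Sx=P_C(\mathcal Rx+w)$.

*Step 2. The error bound.* Fix $n$ and $x\in C$, and write $\alpha=\alpha_n$. Put
$$x'=(y,s,u)=\operatorname{prox}_{f_{\alpha,n}}(x),\qquad v=x-T_nx,\qquad\varrho=\|v\|,\qquad d'=(s^2+\|u\|^2)^{1/2}.$$
Then $x'\in C\cap\mathcal K_\alpha$ and $v+\mathcal Rx'-x'\in\partial f_{\alpha,n}(x')$. We claim that $(d')^\theta\lesssim\varrho$.

Write $u_j=|u_j|e^{\mathrm i(n\phi_j+\psi_j)}$. The subgradient inequality, tested at $(y,0,0)$, gives
$$\Big(\alpha^\theta s-\sum_j\kappa_j|u_j|\Big)_++\sum_j\kappa_j|u_j|(1-\cos\psi_j)+\sum_j(1-\cos\phi_j)|u_j|^2\le\varrho d'.\tag{5.4}$$
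Rotating $u_j$ does not change $\varphi_\alpha$. Hence the $j$th complex coordinate of the subgradient $k_{\alpha,n}+v+\mathcal Rx'-x'\in\partial\varphi_\alpha(x')$ is orthogonal to $\mathrm iu_j$. Since $\sin\phi_j\ge\phi_j/2$, this yields
$$\tfrac12\phi_j|u_j|^2\le|v_j||u_j|+\kappa_j|u_j||\sin\psi_j|.\tag{5.5}$$

If $s>2\|u\|$, then (5.2) and (5.4) give $\alpha^\theta s/2\le2\varrho s$. As $d'\le2s\le4\alpha$, the claim follows.

Now let $s\le2U$, where $U=\|u\|>0$. Then $d'\le3U$. Choose $J$ with $U/8<\sigma_J\le U/4$. Since $|u_j|\le2\sigma_j$, we have $\sum_{j>J}|u_j|^2\le U^2/2$. By (5.4) and $\phi_0=1$,
$$|u_0|^2+\sum_j\kappa_j|u_j|\sin^2\psi_j\lesssim\varrho U.$$
Divide (5.5) by $\phi_j$, sum over $1\le j\le J$, and apply the Cauchy–Schwarz inequality. We obtain
$$U^2\lesssim\frac{\varrho U}{\phi_J}+(\varrho U)^{1/2}\Big(\sum_{j=1}^J\frac{\kappa_j|u_j|}{\phi_j^2}\Big)^{1/2}.$$
The last sum vanishes if $\theta<2$. If $\theta\ge2$, it is at most $U\sigma_J^{2-\theta}$ by (5.2). In both cases $1\lesssim\varrho U^{-\theta}+(\varrho U^{-\theta})^{1/2}$, which proves the claim.

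Since $\|x-(y,0,0)\|\le\varrho+d'$ and $\varrho\le4$, we conclude that $D=\{(y,0,0):0\le y\le2\}$ and that (S2) holds. Moreover $(I-S)0=-w$ is orthogonal to $D$. Hence $0\in\Omega$ and $x^*=0$.

*Step 3. The variation.* We have $\operatorname{prox}_{f_{\alpha,n}}(x)=\operatorname{prox}_{\varphi_\alpha}(x+k_{\alpha,n})$. By (5.3), changing $n$ to $n+1$ with $\alpha$ fixed moves this point by at most $\|k_{\alpha,n+1}-k_{\alpha,n}\|\lesssim\Delta_\theta(\alpha)$.

Now fix $n$ and $x\in C$, and change $\alpha$ to $\alpha'$, with $\epsilon=|\alpha-\alpha'|$. Let $\Phi,\Phi'$ be the two proximal objectives, and let $z,z'\in C$ be their minimizers. The map $\Lambda(y,s,u)=(y,s\alpha'/\alpha,u)$ carries $\mathcal K_\alpha$ onto $\mathcal K_{\alpha'}$. Both $\|\Lambda z-z\|$ and $\|\Lambda^{-1}z'-z'\|$ are at most $2\epsilon$. By (5.3),
$$\Phi'(\Lambda z)\le\Phi(z)+O(\epsilon)\le\Phi(\Lambda^{-1}z')+O(\epsilon)\le\Phi'(z')+O(\epsilon).$$
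Strong convexity of $\Phi'$ now gives $\|z-z'\|\lesssim\sqrt\epsilon$. Altogether,
$$\mathcal D_C(T_n,T_{n+1})\lesssim\Delta_\theta(\alpha_n)+|\alpha_{n+1}-\alpha_n|^{1/2}=O(\Delta_\theta(\alpha_n)).$$

*Step 4. Failure of convergence.* Let $q_n=\big(1,\alpha_n,(\sigma_je^{\mathrm in\phi_j})_j\big)$. By (5.2), $f_{\alpha_n,n}(q_n)=0$, so that $T_nq_n=\mathcal Rq_n$. Also
$$\|\mathcal Rq_n-q_{n+1}\|=|\alpha_{n+1}-\alpha_n|=o(\alpha_n\lambda_n).$$

Suppose that $x_n\to0$. Then the projections in $S$ and in (5.1) are eventually inactive, and
$$x_{n+1}=\big[\lambda_n\mathcal Rx_n+(1-\lambda_n)T_nx_n\big]+\lambda_n(1-\alpha_n)w-\alpha_n\lambda_n\mathcal Rx_n.$$
The bracketed point is within $\|x_n-q_n\|$ of $\mathcal Rq_n$. Since $T_nx_n\in\mathcal K_{\alpha_n}$,
$$\langle w,x_{n+1}\rangle\le\alpha_n\|x_n\|+O(\lambda_n)=o(\alpha_n),$$
whereas $\langle w,\mathcal Rq_n\rangle=\alpha_n$. Thus (2.1) gives
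$$\|x_{n+1}-q_{n+1}\|^2\le\|x_n-q_n\|^2-(2-o(1))\alpha_n\lambda_n.$$
This is impossible, because $\sum\alpha_n\lambda_n=\infty$. □
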